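\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Lin}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Lyapunov and Riccati Equations in a Banach Space:\\
Stability with a Loss of Smoothness That Is Exact in $L^p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a $C_0$-semigroup in a complex Banach space $X$ and a bounded control
operator defined on a Hilbert space. Suppose that the algebraic Riccati equation
has a nonnegative solution $P\in\Lin(X,X^*)$ for every nonnegative state weight.
We prove that every initial state whose free orbit is H\"older continuous of
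order $1/2$ can then be driven to zero exponentially fast by an open-loop
control. In $L^p(\T)$, $1\le p<\infty$, $p\ne2$, the order $|1/2-1/p|$ suffices
and no smaller order does, even for the Lyapunov equation. In particular,
Lyapunov's stability theorem is false in these spaces. A complex Banach space $Y$
is isomorphic to a Hilbert space if and only if that theorem holds in all closed
subspaces of $L^2(\T;Y)$.
\end{abstract}

\section{Preliminaries}

In a Hilbert space, the Lyapunov and Riccati equations decide the basic questions
of stability. If the Lyapunov equation has a nonnegative solution for every
nonnegative weight $C$, then the semigroup is exponentially stable \cite{Datko}.
If the algebraic Riccati equation has one, then the control system is
stabilizable \cite{Zabczyk}. Both proofs use the weight $C=I$.

In a Banach space $X$, weights and solutions act from $X$ to $X^*$.
Artamonov \cite{Artamonov} proved that, for reflexive $X$, the Riccati integral
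equation on a finite interval is uniquely solvable for all nonnegative data, with
no embedding between $X$ and $X^*$. On the half-line, Koshkin
\cite{Koshkin1,Koshkin2} extended the Lyapunov and Wonham theorems to Banach
spaces under the assumption that the pair formed by the weight and the generator
is detectable. However, a space that is not isomorphic to a Hilbert space has no
coercive weight, so it is not clear that a detecting weight exists. This leaves
open what solvability by itself says about the system.

We show that it gives stability after a loss of smoothness, and that the loss is
bounded in terms of the finite-dimensional subspaces of $X$
(Theorem~\ref{T:decay}). In $L^p$, $p\neq2$, the loss is exactly $|1/2-1/p|$
(Theorems~\ref{T:example} and~\ref{T:main}). Theorem~\ref{T:Hilbert}
characterizes Hilbert spaces by the absence of a loss in the subspaces of
$L^2(\T;Y)$.

The closest earlier results concern systems without control. For weights of rank
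one, the hypothesis is weak $L^2$-stability. It yields a bounded resolvent in the
right half-plane but not exponential stability \cite{NSW}. In $L^p$, a bounded
resolvent gives decay with the loss $|1-2/p|$ \cite{WW}, which is twice ours. For
$2<p<\infty$, solvability of the Lyapunov equation for all weights amounts to a
square function estimate for the orbits, which was studied in \cite{NW,HNV}. In
this special case, the sufficiency of the loss $1/2-1/p$ can also be derived from
those papers together with \cite{Neerven,RV}. Moreover, the classical dilation
semigroup in $L^2\cap L^p$ (cf.~\cite{WW}), a space isomorphic to $L^p$
\cite{JMST}, leads to another counterexample there. Our argument uses no square
functions and no resolvents. It applies to $p<2$, to arbitrary Banach spaces, and
to controlled systems.

\textbf{1.1.} All spaces are complex and nonzero. By $X^*$ we denote the space of
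continuous antilinear functionals on $X$. We identify $P\in\Lin(X,X^*)$ with the
bounded sesquilinear form $P(x,z)=\langle Px,z\rangle$ and write $P[x]=P(x,x)$.
The inequality $P\ge0$ means that $P[x]\ge0$ for all $x$; in this case
$\|P\|=\sup_{\|x\|=1}P[x]$. A \emph{weight} is a nonnegative element of
$\Lin(X,X^*)$. The letter $K$ denotes constants that may change from line to
line.

Let $A$ generate a $C_0$-semigroup $S(t)$ in $X$, let $U$ be a Hilbert space, and
let $b\in\Lin(U,X)$. Set $B=bb^*\in\Lin(X^*,X)$. Every nonnegative self-adjoint
operator from $X^*$ to $X$ has this form \cite[Sec.~2]{Koshkin2}. The
\emph{algebraic Riccati equation} $A^*P+PA-PBP+C=0$ is understood as
\begin{equation}\label{ARE}
P(Ax,z)+P(x,Az)-(b^*Px,b^*Pz)_U+C(x,z)=0,\qquad x,z\in D(A).
\end{equation}
For $b=0$ it becomes the \emph{Lyapunov equation}
\begin{equation}\label{LE}
P(Ax,z)+P(x,Az)+C(x,z)=0,\qquad x,z\in D(A).
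\end{equation}
An initial state $x\in X$ and a control $u\in L^2(0,\infty;U)$ determine the
trajectory and the cost
\[
y(t)=S(t)x+\int_0^tS(t-r)bu(r)\,dr,\qquad
J_C(x,u)=\int_0^\infty\bigl(\|u(t)\|^2+C[y(t)]\bigr)dt .
\]

Let $P\ge0$ solve \eqref{ARE}, and set $y(t)=e^{t(A-BP)}x$ and $u=-b^*Py$. For
$x\in D(A)$ we have $\frac{d}{dt}P[y]=-\|u\|^2-C[y]$. By density and Fatou's
lemma, $J_C(x,u)\le P[x]$ for all $x\in X$. Hence the existence of a nonnegative
solution of \eqref{ARE} for every weight implies the following condition.
\begin{itemize}
\item[(F)] For every weight $C$ and every $x\in X$ there is a control $u$ with
$J_C(x,u)<\infty$.
\end{itemize}

\textbf{1.2.} For $0\le\alpha\le1$, let $X^\alpha$ be the Banach space of all
$x\in X$ with
\[
\|x\|_\alpha=\|x\|+\sup_{0<h\le1}h^{-\alpha}\|S(h)x-x\|<\infty .
\]
Thus $X^0=X$, and $X^\alpha$ contains the domain of $(\omega-A)^\alpha$ for large
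$\omega$. If $x\in D(A)$ and $\|Ax\|\le N\|x\|$ with $N\ge1$, then
$\|S(h)x-x\|\le K\min(1,Nh)\|x\|$ for $h\le1$, so that
\begin{equation}\label{Bernstein}
\|x\|_\alpha\le KN^\alpha\|x\| .
\end{equation}

\begin{definition}
The pair $(A,b)$ is \emph{stabilizable with loss $\alpha$} if there are
$K,\eta>0$ such that each $x\in X^\alpha$ admits a control $u$ with
\[
\sup_{t\ge0}e^{\eta t}\|y(t)\|+\|e^{\eta\,\cdot}u\|_{L^2}\le K\|x\|_\alpha .
\]
\end{definition}

This is an open-loop notion: the control need not be given by a feedback. For
$b=0$ it means that $\|S(t)x\|\le Ke^{-\eta t}\|x\|_\alpha$.

\begin{definition}
\emph{Lyapunov's theorem holds in $X$ with loss $\alpha$} if an estimate
$\|S(t)x\|\le Ke^{-\eta t}\|x\|_\alpha$ with $\eta>0$ is satisfied by every
$C_0$-semigroup in $X$ for which Eq.~\eqref{LE} has a nonnegative solution for
each weight $C$. For $\alpha=0$ we simply say that \emph{Lyapunov's theorem holds
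in $X$}.
\end{definition}

\textbf{1.3.} Let $e_n(X)$ be the infimum of the numbers $\lambda$ with the
following property: for each subspace $E\subset X$ with $\dim E\le n$ there is a
weight $C$ on $X$ such that
\[
\|C\|\le\lambda^2,\qquad C[v]\ge\|v\|^2\quad\text{for all }v\in E .
\]
Clearly, $e_n(X)\ge1$. If a projection onto $E$ factors through a Hilbert space
as $\pi_2\pi_1$, then one can take $C[v]=\|\pi_2\|^2\|\pi_1v\|^2$. Set
\[
\beta_p=|1/2-1/p| .
\]
We call a space \emph{near-Hilbert} if it has type $2-\eps$ and cotype $2+\eps$
for all $\eps\in(0,1)$. The classical estimates for projections give the
following facts.
\begin{itemize}
\item[(E1)] For every $X$, $e_n(X)\le\sqrt n$ (see \cite{Pisier}).
\item[(E2)] If $X$ is an $L^p$ space and $1<p<\infty$, then
$e_n(X)=O(n^{\beta_p})$ \cite{Lewis}.
\item[(E3)] If $X$ is near-Hilbert, then $e_n(X)=O(n^\beta)$ for every $\beta>0$
\cite{KRT}.
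\end{itemize}
The circle $\T=\R/2\pi\mathbb Z$ carries the normalized Lebesgue measure. We
write $\mathcal X_p=L^p(\T)$ for $1\le p<\infty$ and $\mathcal X_\infty=C(\T)$.

\section{Exponential decay of smooth trajectories}

In this section, $X$ is an arbitrary Banach space and condition (F) is assumed.

\textbf{2.1.} The control in (F) depends on the weight. We first find a single
control that serves all weights, with an exponential margin.

\begin{proposition}\label{P:value}
For each weight $C$, the minimum $P_C[x]=\min_uJ_C(x,u)$ is attained and defines
a weight $P_C$. Moreover,
\[
K_0=1+\sup\{\|P_C\|:\ C\ge0,\ \|C\|\le2\}<\infty .
\]
\end{proposition}

\begin{proof}
The functional $J_C$ is a supremum of continuous convex functionals on
$X\times L^2(0,\infty;U)$, so it is weakly lower semicontinuous. Since
$J_C(x,u)\ge\|u\|_{L^2}^2$, weak compactness shows that the minimum is attained
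and is lower semicontinuous in $x$.

On the vector space where it is finite, $J_C^{1/2}$ is a Hilbert seminorm, and
$P_C[\,\cdot\,]^{1/2}$ is the corresponding quotient seminorm on $X$. The latter
therefore satisfies the parallelogram law. Being finite and lower semicontinuous,
it is bounded by Baire's theorem.

Suppose that there are weights $C_j$ with $\|C_j\|\le2$ and $\|P_{C_j}\|\ge4^j$.
For $C=\sum_{j\ge1}2^{-j}C_j$ we have $J_C\ge2^{-j}J_{C_j}$. Hence
$\|P_C\|\ge2^j$ for all $j$, which is impossible.
\end{proof}

\begin{proposition}\label{P:minimax}
Let $\eps=1/(4K_0)$. For each $x\in X$ there is a control $u$ such that
\begin{equation}\label{weighted}
\int_0^\infty e^{2\eps t}\|u(t)\|^2dt\le2K_0\|x\|^2,\qquad
\int_0^\infty e^{2\eps t}C[y(t)]\,dt\le2K_0\|x\|^2
\end{equation}
simultaneously for all weights $C$ with $\|C\|\le1$.
\end{proposition}

\begin{proof}
First, fix a weight $C$ with $\|C\|\le1$. Set $C_0=C$ and
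$C_{j+1}=C+4\eps P_{C_j}$. By induction, $C_j\le C_{j+1}$ and $\|C_j\|\le2$.
Hence the forms $C_j$ converge pointwise to a weight $\widetilde C$ with
$\|\widetilde C\|\le2$.

Let $u_j$ minimize $J_{C_j}(x,\cdot)$, and let $v$ be a weak limit point of this
bounded sequence. For each $i$, lower semicontinuity and monotonicity give
$J_{C_i}(x,v)\le\lim_jP_{C_j}[x]$. Letting $i\to\infty$, we obtain
$P_{\widetilde C}[x]\le\lim_jP_{C_j}[x]$. The opposite inequality is obvious.
Consequently,
\[
\widetilde C=C+4\eps P_{\widetilde C}.
\]

Now let $u$ minimize $J_{\widetilde C}(x,\cdot)$, and set
$g(t)=\int_t^\infty(\|u\|^2+\widetilde C[y])\,dr$. Every tail of an optimal
control is optimal, so $g(t)=P_{\widetilde C}[y(t)]$. Therefore,
$g'\le-4\eps g$ almost everywhere, and $g(t)\le K_0e^{-4\eps t}\|x\|^2$.
Integration by parts gives
\[
\int_0^\infty e^{2\eps t}\bigl(\|u\|^2+\widetilde C[y]\bigr)dt
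=g(0)+2\eps\int_0^\infty e^{2\eps t}g(t)\,dt\le2K_0\|x\|^2 .
\]
Since $C\le\widetilde C$, this proves \eqref{weighted} for the chosen weight.

To remove the dependence of $u$ on $C$, we use Ky Fan's minimax theorem
\cite{Fan}. It states that $\min_{\mathcal U}\sup_{\mathcal C}h
=\sup_{\mathcal C}\min_{\mathcal U}h$ if $\mathcal U$ is compact and convex,
$\mathcal C$ is convex, and the real function $h$ is convex and lower
semicontinuous on $\mathcal U$ and concave on $\mathcal C$. Let $\mathcal U$ be
the set of controls satisfying the first inequality in \eqref{weighted}, with the
weak topology. Let $\mathcal C$ be the set of weights of norm at most~$1$, and
let
\[
h_T(u,C)=\int_0^Te^{2\eps t}C[y(t)]\,dt .
\]
By the first part of the proof, the weakly compact sets
$\{u\in\mathcal U:\sup_Ch_T(u,C)\le2K_0\|x\|^2\}$ are nonempty. They decrease as
$T$ grows, so they have a common point. This point is the desired control.
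\end{proof}

\textbf{2.2.} Averaged over intervals of length $1/n$, a trajectory is described
by $n$ vectors per unit of time, and $n$ vectors can be measured by one weight.
This lets us pass from \eqref{weighted} to the norm of $X$. Set
$\overline S_hx=h^{-1}\int_0^hS(r)x\,dr$, and fix $\omega>0$ with
$\|S(t)\|\le Ke^{\omega t}$.

\begin{proposition}\label{P:average}
Let $z\in X$, let $n\ge1$, and let $h=1/n$. The initial state $\overline S_hz$
admits a control $u_h$, with trajectory $y_h$, such that
\[
\|e^{\eps\,\cdot}u_h\|_{L^2}\le K\|z\|,\qquad
\|y_h(t)\|\le K\min\bigl(e_n(X)e^{-\eps t},\,e^{\omega t}\bigr)\|z\| .
\]
The constant $K$ does not depend on $z$, $n$, or $t$.
\end{proposition}

\begin{proof}
Start from $z$ with the zero control on $[0,1]$. From time $1$ on, use the
control that Proposition~\ref{P:minimax} provides for the state $S(1)z$. The
resulting pair $(u,y)$ satisfies
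\[
\|e^{\eps\,\cdot}u\|_{L^2}\le K\|z\|,\qquad
\int_0^\infty e^{2\eps t}C[y(t)]\,dt\le K\|C\|\,\|z\|^2
\]
for every weight $C$. Set
\[
u_h(t)=\frac1h\int_0^hu(t+r)\,dr,\qquad y_h(t)=\frac1h\int_0^hy(t+r)\,dr .
\]
Since $y(r)=S(r)z$ for $r\le1$, the function $y_h$ is the trajectory with initial
state $\overline S_hz$ and control $u_h$. Minkowski's inequality gives the
estimate for $u_h$, and the formula for the trajectory then gives
$\|y_h(t)\|\le Ke^{\omega t}\|z\|$.

Fix $t\ge0$, and let $t_j=t+jh$ for $0\le j<n$. Choose a weight $C$ with
$\|C\|\le2e_n(X)^2$ such that $C[v]\ge\|v\|^2$ on the span of the $n$ vectors
$y_h(t_j)$. By the convexity of $C[\,\cdot\,]$,
\[
\frac1n\sum_{j<n}\|y_h(t_j)\|^2\le\int_t^{t+1}C[y(r)]\,dr
\le Ke_n(X)^2e^{-2\eps t}\|z\|^2 .
\]
Hence $\|y_h(t_j)\|\le Ke_n(X)e^{-\eps t}\|z\|$ for some $j$. Starting the
trajectory at this $t_j$, we find that
\[
\|y_h(t+1)\|\le K\bigl(\|y_h(t_j)\|+\|u_h\|_{L^2(t,t+1)}\bigr)
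\le Ke_n(X)e^{-\eps t}\|z\| .
\]
On $[0,1]$, the required estimate follows from the bound $Ke^{\omega t}\|z\|$.
\end{proof}

\begin{theorem}\label{T:decay}
Let $X$ be a Banach space, and let $(A,b)$ satisfy condition \textup{(F)}. Then
there are $\theta\in(0,1)$ and $K,\eta>0$ with the following property. Every
$x\in X$ for which
\[
m(x)=\|x\|+\sum_{j\ge1}e_{2^j}(X)^\theta\,\|x-S(2^{-j})x\|
\]
is finite admits a control $u$ such that
\[
\sup_{t\ge0}e^{\eta t}\|y(t)\|+\|e^{\eta\,\cdot}u\|_{L^2}\le Km(x).
\]
In particular, if $e_n(X)=O(n^\beta)$ with $0<\beta\le1$, then $(A,b)$ is
stabilizable with loss $\beta$.
\end{theorem}

\begin{proof}
Choose $\theta\in(0,1)$ so that $\eta=\theta\eps-(1-\theta)\omega>0$. The
weighted geometric mean of the two bounds in Proposition~\ref{P:average} gives
\[
\|y_h(t)\|\le Ke_n(X)^\theta e^{-\eta t}\|z\| .
\]
We have $\overline S_h-\overline S_{2h}=\frac12\overline S_h(I-S(h))$, and
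$\overline S_hx\to x$ as $h\to0$. Therefore,
\[
x=\sum_{j\ge0}\overline S_{2^{-j}}z_j,\qquad z_0=x,\qquad
z_j=\tfrac12\bigl(x-S(2^{-j})x\bigr)\quad(j\ge1).
\]
Apply Proposition~\ref{P:average} to each term and add the controls. The series
of controls and the series of trajectories converge absolutely in the required
norms, and their sums are bounded by $Km(x)$. By continuity, the second sum is
the trajectory that starts at $x$ and is driven by the first.

If $e_n(X)=O(n^\beta)$, then
$m(x)\le K\|x\|_\beta\sum_{j\ge0}2^{-(1-\theta)\beta j}$, which proves the last
assertion.
\end{proof}

\section{Unstable semigroups with a solvable Lyapunov equation}

\textbf{3.1.} Our examples rest on the fact that a fast periodic motion averages
every quadratic form. An instability that the averaged forms do not register is
then not registered by the Lyapunov equation either.

Let $\tau(t)$ be a $2\pi$-periodic $C_0$-group of isometries of a Banach space
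$Z$, with generator $D$. The operator
$\pi_k=\frac1{2\pi}\int_0^{2\pi}e^{-ikt}\tau(t)\,dt$ is a contractive projection
onto $Z_k=\{x:\tau(t)x=e^{ikt}x\text{ for all }t\}$. By Fej\'er's theorem, the
spaces $Z_k$ span a dense subspace. A form $F\in\Lin(Z,Z^*)$ is called
\emph{invariant} if $F(\tau(t)x,\tau(t)z)=F(x,z)$ for all $t$, $x$, $z$. Such a
form vanishes on $Z_k\times Z_l$ for $k\ne l$.

\begin{proposition}\label{P:criterion}
Let $V\in\Lin(Z)$ commute with $\tau$, and suppose that
\begin{equation}\label{invisible}
|F(e^{tV}x,e^{tV}z)|\le K\|F\|\,\|x\|\,\|z\|
\end{equation}
for all invariant forms $F$, all $t\ge0$, and all $x,z\in Z$. Let
$\Lambda>\pi(1+\|V\|)$, and let $A=\Lambda D+V-I$, so that
$S(t)=e^{-t}e^{tV}\tau(\Lambda t)$. Then Eq.~\eqref{LE} has a unique solution
$P\in\Lin(Z,Z^*)$ for every $C\in\Lin(Z,Z^*)$, and $P\ge0$ if $C\ge0$.
\end{proposition}

\begin{proof}
Define three operators on the space of bounded forms by
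\begin{align*}
(\Pi F)(x,z)&=\frac1{2\pi}\int_0^{2\pi}F(\tau(t)x,\tau(t)z)\,dt,\\
(\mathcal GF)(x,z)&=\frac1{2\pi}\int_0^{2\pi}(t-\pi)F(\tau(t)x,\tau(t)z)\,dt,\\
(\mathcal VF)(x,z)&=F(Vx,z)+F(x,Vz)-2F(x,z).
\end{align*}
On $Z_k\times Z_k$ we have $\Pi F=F$ and $\mathcal GF=0$. On $Z_k\times Z_l$ with
$k\ne l$ we have $\Pi F=0$ and $\mathcal GF=F/(i(k-l))$. Further,
$\|\mathcal G\mathcal V\|\le\frac\pi2\cdot2(1+\|V\|)<\Lambda$. In view of this
and \eqref{invisible}, the formulas
\[
P_0(x,z)=\int_0^\infty e^{-2t}(\Pi C)(e^{tV}x,e^{tV}z)\,dt,\qquad
P_1=-(\Lambda+\mathcal G\mathcal V)^{-1}\mathcal GC
\]
define bounded forms. The form $P_0$ is invariant, and
\[
\mathcal VP_0=-\Pi C,\qquad \Lambda P_1=-\mathcal G(\mathcal VP_1+C).
\]

We claim that $P=P_0+P_1$ satisfies
\[
i\Lambda(k-l)P+\mathcal VP+C=0\quad\text{on }Z_k\times Z_l .
\]
Note that $V$ preserves each $Z_k$. If $k=l$, then $P_1$ and $\mathcal VP_1$
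vanish on $Z_k\times Z_l$, and the claim follows from the equation for $P_0$. If
$k\ne l$, then $P_0$ and $\mathcal VP_0$ vanish there, and the claim follows from
the equation for $P_1$. Thus \eqref{LE} holds on the span of the spaces $Z_k$.
This span is dense, lies in $D(A)$, and is invariant under $S(t)$. Hence it is a
core for $A$, and \eqref{LE} holds on $D(A)$.

Applying \eqref{invisible} to the invariant forms
$F[x]=|\langle\xi,\pi_kx\rangle|^2$ with $\|\xi\|=1$, we see that $e^{tV}$ is
bounded on $Z_k$ uniformly in $t\ge0$. Hence $S(t)x\to0$ exponentially for $x$ in
the span of the $Z_k$. On this span, every solution of \eqref{LE} therefore
equals $\int_0^\infty C(S(t)x,S(t)z)\,dt$. This proves uniqueness and
nonnegativity.
\end{proof}

\textbf{3.2.} We take $\tau$ to be the translation group of the circle and $V$ a
convolution. A convolution with real Fourier coefficients can have a nonreal
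spectrum in $L^p$. This is the Wiener--Pitt phenomenon \cite{WP,Zafran}, and we
need a quantitative form of it.

\begin{theorem}\label{T:example}
For each $\eps>0$ there are a number $\Lambda>0$ and a finite measure $\mu$ on
$\T$ with real Fourier coefficients such that the semigroup $S(t)$ of the
equation
\begin{equation}\label{transport}
\partial_ty=\Lambda\,\partial_sy+i\,\mu*y-y,\qquad s\in\T,
\end{equation}
has the following properties in each of the spaces $X=\mathcal X_p$,
$1\le p\le\infty$.
\begin{enumerate}
\item Equation \eqref{LE} has a unique solution $P\in\Lin(X,X^*)$ for every
$C\in\Lin(X,X^*)$, and $P\ge0$ if $C\ge0$. In particular, \textup{(F)} holds for
every $b$.
\item If $0\le\alpha\le\beta_p-\eps$, then $\sup_{t\ge0}e^{-t}\|S(t)x\|=\infty$
for some $x\in X^\alpha$.
\item For this $x$, the trajectory $y$ is unbounded whatever the Hilbert space
$U$, the operator $b\in\Lin(U,X)$, and the control $u\in L^2(0,\infty;U)$.
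\end{enumerate}
\end{theorem}

\begin{proof}
Let $(\tau(t)f)(s)=f(s+t)$.

\emph{Step 1. A flat unimodular function.} For an integer $M\ge2$, let $\psi$ be
the $2\pi$-periodic function equal to $M\xi(\pi-|\xi|)$ for $|\xi|\le\pi$. It is
of class $C^1$, with $|\psi'|\le\pi M$, and $\psi''=\pm2M$ on each half-period.
Write
\[
\psi(\xi)=\sum_lc_le^{il\xi},\qquad e^{i\psi(\xi)}=\sum_l\gamma_le^{il\xi}.
\]
Here $|c_l|=4M/(\pi|l|^3)$ for odd $l$, and $c_l=0$ for even $l$. Thus
$\sum|c_l|\le\sum|lc_l|=\pi M$.

Van der Corput's lemma, applied on each half-period, gives
$|\gamma_l|\le cM^{-1/2}$ with an absolute constant $c$. For $|l|\ge2\pi M$, one
integration by parts gives
\[
|\gamma_l|\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\psi''|}{(\psi'-l)^2}\,d\xi
\le\frac{8M}{l^2}.
\]
A residue class modulo $M$ contains at most $13$ integers with $|l|<2\pi M$.
Hence there is an absolute constant $\kappa\ge1$ such that
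\begin{equation}\label{flat}
\sum_{l\equiv r\ (\mathrm{mod}\ M)}|\gamma_l|\le\kappa M^{-1/2}
\qquad\text{for all }r .
\end{equation}
Fix $M$ so large that $M^\eps\ge e^3\kappa$.

\emph{Step 2. The measure.} Let $a_1=2$ and $a_{m+1}=a_m^3$. Let $\nu_m$ be
independent random variables, with $\nu_m$ uniformly distributed on
$\{1,\dots,a_m^2\}$. Set
\[
\Theta=2\pi\sum_{m\ge1}M^{-a_m-\nu_m},\qquad
\Phi=\E\sum_lc_l\,\tau(l\Theta),\qquad \Lambda=\pi(2+\pi M).
\]
The operator $\Phi$ is the convolution with a measure $\mu$ of total variation at
most $\pi M$. It multiplies $e^{iks}$ by the real number $\E\,\psi(k\Theta)$.
Thus $e^{it\Phi}$ acts on each eigenspace of $\tau$ as a scalar of modulus~$1$,
and so it preserves every invariant form. Proposition~\ref{P:criterion} with
$V=i\Phi$ proves assertion~1.

\emph{Step 3. Reduction to one level.} Fix $m$, and write $a=a_m$, $n=a^2$, and
$N=M^n$. The map $(Wf)(s)=f(M^as)$ is an isometry of $X$ into itself, and
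$\tau(t)W=W\tau(M^at)$. Since $a_k+a_k^2\le a_{k+1}$ for all $k$, we have
\[
M^a\Theta\equiv2\pi(M^{-\nu_m}+\rho)\pmod{2\pi},\qquad 0\le\rho\le M^{a-a^3}.
\]
Hence $\Phi W=W\Phi_1$, where $\Phi_1=\E\sum_lc_l\tau(2\pi l(M^{-\nu_m}+\rho))$.
We compare $\Phi_1$ with
\[
\Phi_0=\frac1n\sum_{j=1}^n\sum_lc_l\,\tau(2\pi lM^{-j}).
\]
These two operators commute and have norms at most $\pi M$. For smooth $f$ we
have $\|(\Phi_1-\Phi_0)f\|\le2\pi^2M^{1+a-a^3}\|f'\|$, and hence
\begin{equation}\label{error}
\|(e^{in\Phi_1}-e^{in\Phi_0})f\|\le Kne^{\pi Mn}M^{a-a^3}\|f'\| .
\end{equation}
Here and in Step 4, the constants $K$ do not depend on $m$.

\emph{Step 4. Growth.} We have
\[
e^{in\Phi_0}=\prod_{j=1}^n\sum_l\gamma_l\,\tau(2\pi lM^{-j})
=\sum_{r=0}^{N-1}\sigma_r\,\tau(2\pi r/N),
\]
where $\sigma_r$ is the sum of the products $\gamma_{l_1}\cdots\gamma_{l_n}$ over
all solutions of $\sum_jl_jM^{n-j}\equiv r\pmod N$. This congruence determines
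$l_n$ modulo $M$. Once $l_n$ is chosen, it determines $l_{n-1}$ modulo $M$, and
so on. By \eqref{flat},
\[
|\sigma_r|\le(\kappa M^{-1/2})^n .
\]
The discrete Fourier transform of $(\sigma_r)$ has modulus $1$, so
$\sum|\sigma_r|^2=1$. Let $q=\min(p,p')$, where $p'$ is the conjugate exponent;
then $2/q-1=2\beta_p\le1$. The inequality
$1\le\|\sigma\|_q^q\|\sigma\|_\infty^{2-q}$ gives
\[
\|\sigma\|_q\ge\kappa^{-n}M^{\beta_pn}\ge e^{3n}M^{\alpha n}.
\]

Take a fixed smooth bump supported in $(0,2\pi)$ and compress it by the factor
$N$. Its translates by the multiples of $2\pi/N$ span an isometric copy of
$\ell^p_N$ in $X$, on which $\|f'\|\le KN\|f\|$. On this span, $e^{in\Phi_0}$
acts as a circulant matrix with entries $\sigma_r$. The norm of this matrix is at
least the $\ell^p$ norm of a column and at least the $\ell^{p'}$ norm of a row.
Hence the span contains a function $f$ with $\|f\|=1$ and
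$\|e^{in\Phi_0}f\|\ge e^{3n}M^{\alpha n}$.

For this $f$, the right-hand side of \eqref{error} tends to zero as $m\to\infty$,
because $n=a^2$. Thus, for large $m$, the function $x_m=Wf$ satisfies
\begin{equation}\label{test}
\|x_m\|=1,\qquad \|Ax_m\|\le KM^{a+n},\qquad
\|S(n)x_m\|\ge\tfrac12e^{2n}M^{\alpha n}.
\end{equation}
By \eqref{Bernstein},
\[
e^{-n}\|S(n)\|_{\Lin(X^\alpha,X)}\ge K^{-1}e^{a^2}M^{-\alpha a}\to\infty .
\]
The uniform boundedness principle yields assertion~2.

\emph{Step 5. Controls.} Under the pairing $\int\xi\bar x$, the space
$\mathcal X_{p'}$ is a norming subspace of $X^*$. On it,
$S(t)^*=e^{-t}e^{-it\Phi}\tau(-\Lambda t)$. Proposition~\ref{P:criterion} applies
to this semigroup as well. For the weight $\xi\mapsto\|b^*\xi\|^2$, it gives
\[
\int_0^\infty\|b^*S(t)^*\xi\|^2dt\le K\|\xi\|^2,\qquad \xi\in\mathcal X_{p'} .
\]
By duality, $\|y(t)-S(t)x\|\le K\|u\|_{L^2}$ for all $t$, and assertion~3
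follows.
\end{proof}

\begin{remark}
In these examples, the Lyapunov operator $P\mapsto-(A^*P+PA)$ has a bounded
positive inverse on all of $\Lin(X,X^*)$. Hence the detectability assumption in
\cite[Theorem~1]{Koshkin2} cannot be omitted from the implication
(iii)$\Rightarrow$(ii), even if $X$ is uniformly convex.
\end{remark}

\textbf{3.3.} For $p>2$, the same loss occurs for a damped symmetric hyperbolic
system whose coefficients have bounded derivatives of all orders. The
construction uses the Rudin--Shapiro recursion. Let $\chi\ge0$ be a smooth
function supported in $(0,1/4)$ with $\int\chi=1$. Set
\[
w(s)=\frac\pi4\sum_{j\ge3}\chi(s-j),\qquad
d(s)=\sum_{j\ge3}2^{-j}\chi(s-j-\tfrac14),
\]
and consider, for $s\in\R$, the system
\begin{equation}\label{hyperbolic}
\Gamma(\partial_ty+\delta y)+\partial_sy=wRy,\qquad
\Gamma=\begin{pmatrix}1&0\\0&1+d\end{pmatrix},\quad
R=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
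\end{equation}
Its generator is a bounded perturbation of two scalar transport operators, so the
system defines a $C_0$-group in $X=L^p(\R;\mathbb C^2)$.

\begin{proposition}
Let $2<p<\infty$, let $0\le\alpha<\beta_p$, and let
$0<\delta<(\beta_p-\alpha)\ln2$. Then the Lyapunov equation for
\eqref{hyperbolic} has a nonnegative solution for every weight, but some orbit
starting in $X^\alpha$ is unbounded.
\end{proposition}

\begin{proof}
Let the initial state $x$ be smooth and compactly supported. Then
\[
\partial_t(\Gamma y,y)+2\delta(\Gamma y,y)+\partial_s|y|^2=0 .
\]
The support of $y$ moves to the right with speed bounded below. Hence the
function $E(s)=\int_0^\infty|y(s,t)|^2dt$ vanishes for large negative $s$ and
satisfies $E'+2\delta E\le K|x|^2$. Young's inequality gives
$\|E\|_{p/2}\le K\|x\|_p^2$. For every weight $C$, Khinchin's inequality yields
\[
\sum_iC[y_i]=\E\,C\Bigl[\sum_i\pm y_i\Bigr]
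\le K\|C\|\,\Bigl\|\sum_i|y_i|^2\Bigr\|_{p/2}.
\]
Passing to Riemann sums, we obtain $\int_0^\infty C[S(t)x]\,dt\le K\|C\|\|x\|^2$,
and this extends to all $x\in X$ by density. The form
$\int_0^\infty C(S(t)x,S(t)z)\,dt$ is therefore a nonnegative solution of
\eqref{LE}.

Now look for solutions of the form $y=e^{-\delta t}g(s,t-s)$. Then
$\partial_sg=-(\Gamma-I)\partial_rg+wRg$, where $r=t-s$. As $s$ crosses
$[j,j+\frac14]$, $j\ge3$, the profile $g(s,\cdot)$ is rotated by $e^{\pi R/4}$.
As $s$ crosses $[j+\frac14,j+\frac12]$, its second component is shifted to the
right by $2^{-j}$. Elsewhere the profile does not change.

Let $\varphi$ be a smooth bump supported in $(-1,0)$, and let
$\varphi_n(r)=\varphi(2^nr)$. For $n\ge3$, prescribe
$g(n+\frac12,\cdot)=(\varphi_n,0)$ and solve for all $s$. As $s$ decreases, each
inverse shift makes the supports of the two components disjoint, and the next
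inverse rotation mixes them without overlap. Hence, for $s\le3$, each component
of $g$ is a sum of $2^{n-3}$ disjoint translates of $\pm2^{-(n-2)/2}\varphi_n$,
all supported in $[-\frac14,0]$.

At the times $t=\frac52$ and $t=n+\frac12$, the solution is supported in
$[t,t+\frac14]$, where the profile does not depend on $s$. Therefore,
$x_n=y(\cdot,\frac52)$ satisfies
\[
\|Ax_n\|\le K2^n\|x_n\|,\qquad
\|S(n-2)x_n\|\ge K^{-1}e^{-\delta n}2^{\beta_pn}\|x_n\| .
\]
By \eqref{Bernstein}, $\|S(n-2)\|_{\Lin(X^\alpha,X)}\to\infty$, and it remains to
apply the uniform boundedness principle.
\end{proof}

\section{Main result}

\begin{theorem}\label{T:main}
\textup{1.} Let $X$ be an arbitrary Banach space, let $A$ generate a
$C_0$-semigroup in $X$, and let $b$ be a bounded operator from a Hilbert space to
$X$. If Eq.~\eqref{ARE} has a nonnegative solution for every weight $C$, then
$(A,b)$ is stabilizable with loss $1/2$.

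\textup{2.} Let $1\le p\le\infty$, $p\ne2$, let $X=\mathcal X_p$, and let
$0\le\alpha\le1$. The following conditions are equivalent.
\begin{itemize}
\item[\textup{(i)}] $\alpha\ge|1/2-1/p|$.
\item[\textup{(ii)}] Every pair $(A,b)$ in $X$ for which Eq.~\eqref{ARE} has a
nonnegative solution for each weight is stabilizable with loss $\alpha$.
\item[\textup{(iii)}] Lyapunov's theorem holds in $X$ with loss $\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
By Sec.~1.1, solvability of \eqref{ARE} for every weight implies (F). Hence
assertion~1 follows from Theorem~\ref{T:decay} and (E1).

In assertion~2, (E1) and (E2) give $e_n(\mathcal X_p)=O(n^{\beta_p})$. Since
$\|x\|_{\beta_p}\le\|x\|_\alpha$ for $\alpha\ge\beta_p$, Theorem~\ref{T:decay}
shows that (i) implies (ii). Condition (iii) is the case $b=0$ of (ii). Finally,
if $\alpha<\beta_p$, then Theorem~\ref{T:example} with $\eps=\beta_p-\alpha$
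shows that (iii) is false.
\end{proof}

We now describe, in terms of vector-valued $L^2$ spaces, when the loss vanishes
and when it can be made arbitrarily small.

\begin{theorem}\label{T:Hilbert}
Let $Y$ be a Banach space.
\begin{enumerate}
\item Lyapunov's theorem holds in every closed subspace of $L^2(\T;Y)$ if and
only if $Y$ is isomorphic to a Hilbert space.
\item Lyapunov's theorem holds in $L^2(\T;Y)$ with every loss $\alpha\in(0,1]$ if
and only if $Y$ is near-Hilbert.
\end{enumerate}
\end{theorem}

\begin{proof}
1. If $Y$ is isomorphic to a Hilbert space, then so is every closed subspace of
$L^2(\T;Y)$, and Datko's theorem \cite{Datko} applies.

Suppose that $Y$ is not isomorphic to a Hilbert space. For a $Y$-valued
trigonometric polynomial $f$, set $|f|^2=\sum_k\|\hat f(k)\|^2$. By Kwapie\'n's
theorem \cite{Kwapien}, the ratio $\|f\|_{L^2}/|f|$ is unbounded. For a finitely
supported sequence $x=(f_j)_{j\ge0}$ of such polynomials, set
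\[
|x|^2=\sum_j|f_j|^2,\qquad \|x\|^2=|x|^2+\sum_j4^{-j}\|f_j\|_{L^2}^2 .
\]
Let $Z$ be the completion in the norm $\|\cdot\|$. It embeds isometrically in an
$\ell^2$-sum of countably many copies of $Y$ and $L^2(\T;Y)$, and hence in
$L^2(\T;Y)$.

Let $\tau$ translate all the $f_j$ simultaneously, let $(Lx)_j=f_{j+1}$, and let
$V=2(L-I)$. Then $\|L\|\le2$. The operator $e^{tV}$ preserves finitely supported
sequences of polynomials. Since $|Lx|\le|x|$, we have $|e^{tV}x|\le|x|$ for
$t\ge0$. Furthermore, $\sum_k\|\pi_kx\|^2\le2|x|^2$, so that
\[
|F(x,z)|\le\|F\|\sum_k\|\pi_kx\|\,\|\pi_kz\|\le2\|F\|\,|x|\,|z|
\]
for every invariant form $F$. Thus \eqref{invisible} holds, and
Proposition~\ref{P:criterion} provides a semigroup
$S(t)=e^{-t}e^{tV}\tau(\Lambda t)$ whose Lyapunov equation has a nonnegative
solution for every weight.

Given $n$, choose $f$ with $|f|\le1$ and $\|f\|_{L^2}=2^n$. Let $x$ have the
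entry $f$ in position $n$ and zeros elsewhere, so that $\|x\|\le\sqrt2$. The
entry of $e^{tV}x$ in position $0$ is $e^{-2t}(2t)^nf/n!$. Taking $t=n/3$ and
using $n!\le e\sqrt n\,(n/e)^n$, we obtain
\[
\|S(n/3)x\|\ge\frac{e^{-n}(4n/3)^n}{n!}\ge\frac{(4/3)^n}{e\sqrt n}.
\]
Hence Lyapunov's theorem fails in $Z$.

2. If $Y$ is near-Hilbert, then so is $L^2(\T;Y)$, and the assertion follows from
(E3) and Theorem~\ref{T:decay}.

Otherwise, by the Maurey--Pisier theorem \cite{MP}, there is a $p\in[1,\infty]$,
$p\ne2$, such that every finite-dimensional subspace of $\ell^p$, and hence of
$\mathcal X_p$, embeds almost isometrically in $Y$. Take
$\alpha=\eps=\beta_p/2$, and consider Eq.~\eqref{transport} in $L^2(\T;Y)$.
Step~2 of the proof of Theorem~\ref{T:example} applies without change, so the
Lyapunov equation has a nonnegative solution for every weight.

Replacing $x_m$ by one of its Fej\'er means and adjusting the constants, we may
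assume that $x_m$ in \eqref{test} is a trigonometric polynomial. Let
$E\subset\mathcal X_p$ be the span of its translates, and let $\iota:E\to Y$ be a
linear map with $\|v\|\le\|\iota v\|\le2\|v\|$. The map that sends $v\in E$ to
the function $s\mapsto\iota\tau(s)v$ in $L^2(\T;Y)$ changes norms by a factor of
at most~$2$. It commutes with translations, and hence with $A$ and $S(t)$. So
\eqref{test} holds in $L^2(\T;Y)$ up to constant factors, and Lyapunov's theorem
with loss $\alpha$ fails there.
\end{proof}

We do not know whether the closed subspaces in assertion~1 can be replaced by
$L^2(\T;Y)$ itself. They cannot be replaced by $Y$, even for reflexive spaces
with an unconditional basis. Indeed, Gowers and Maurey \cite{GM} exhibited an
infinite-dimensional space that satisfies the assumptions of the next
proposition, and such a space is not isomorphic to a Hilbert space.

\begin{proposition}
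Let $X$ be a reflexive space with an unconditional basis, and suppose that every
bounded operator on $X$ is the sum of a diagonal operator and a strictly singular
operator. Then Lyapunov's theorem holds in $X$.
\end{proposition}

\begin{proof}
We may assume that the basis $(v_k)$ is infinite, normalized, and
$1$-unconditional. Denote the matrix entries of an operator $Q$ by $Q_{kl}$.

If $Q$ is strictly singular, then $Q_{kk}\to0$. Indeed, suppose that
$|Q_{kk}|\ge c>0$ for infinitely many $k$. By reflexivity, both the rows and the
columns of the matrix tend to zero. So these indices contain an infinite set $I$
with $\sum_{k,l\in I,\,k\ne l}|Q_{kl}|\le c/2$. Then $\|Qx\|\ge c\|x\|/2$ on the
span of $(v_k)_{k\in I}$, which is a contradiction. By the assumption on $X$, it
follows that $(QQ')_{kk}-Q_{kk}Q'_{kk}\to0$ for all $Q,Q'\in\Lin(X)$.

Let Eq.~\eqref{LE} have a nonnegative solution for every weight. Applying
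Proposition~\ref{P:value} with $b=0$ to weights of rank one, we obtain
\begin{equation}\label{weak}
\int_0^\infty|\langle\xi,S(t)x\rangle|^2dt\le K_0\|\xi\|^2\|x\|^2 .
\end{equation}
Let $T=2K_0$. By dominated convergence, the Cauchy--Schwarz inequality, and
\eqref{weak},
\[
\limsup_k|S(T)_{kk}|
\le\limsup_k\frac1T\int_0^T|S(t)_{kk}\,S(T-t)_{kk}|\,dt\le\frac12 .
\]
Hence $S(T)$ is the sum of a diagonal operator of norm at most $3/4$ and a
strictly singular operator. For $|\lambda|\ge1$, the operator $\lambda-S(T)$ is
therefore Fredholm of index zero. It is also injective, because an eigenvector
would violate \eqref{weak}. Thus the spectral radius of $S(T)$ is less than $1$,
and the semigroup is exponentially stable.
\end{proof}

\end{document}
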